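# A Short Proof of the Parameterised Dichotomies for Propositional Dependence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood and Meier classified model checking (MC) and satisfiability (SAT) in propositional dependence logic under eight parameterisations: each case is in FPT or paraNP-complete. We give a short proof of this classification and of their results on satisfying teams of a given size (m-SAT). One reduction, with one dependence atom per edge and colour, yields all lower bounds for MC. It produces formulas with two disjunctions, unary atoms and no repeated variable. The upper bounds follow from a degree count, the distributive law and two standard dynamic programs. Formula depth is measured down to the variables inside dependence atoms. If atoms of any length count as leaves instead, MC is NP-hard at depth two.

**Keywords:** Propositional Dependence Logic · Parameterised Complexity · Model Checking · Satisfiability

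## 1 Introduction

Väänänen's dependence logic [14] evaluates formulas on *teams*, which are sets of assignments. Its propositional version PDL [15] has atoms $\mathsf{dep}(P;Q)$, stating that the values of $P$ determine those of $Q$. A disjunction splits the team into two parts, one for each disjunct. Model checking and satisfiability for PDL are NP-complete [3, 8], and Mahmood and Meier [10] determined which parameters make them tractable.

**Example 1.** A single unary atom can express an edge of a graph. Consider the path with edges $e=ab$ and $f=bc$, and the following team.

| | $p_e$ | $q_e$ | $p_f$ | $q_f$ |
|---|---|---|---|---|
| $s_a$ | 1 | 1 | 0 | 0 |
| $s_b$ | 1 | 0 | 1 | 1 |
| $s_c$ | 0 | 0 | 1 | 0 |

Only the pair $s_a,s_b$ violates $\mathsf{dep}(p_e;q_e)$, and only the pair $s_b,s_c$ violates $\mathsf{dep}(p_f;q_f)$. The subteams satisfying both atoms are therefore the independent sets of the path.

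**Contributions.** We reprove the following theorem.

**Theorem 2 (Mahmood and Meier [10, Table 2]).** *With the definitions of Section 2, where formula-depth includes the depth inside dependence atoms, the classification in Table 1 holds.*

| Parameter | MC | SAT | m-SAT |
|---|---|---|---|
| formula-tw | paraNP (10) | FPT (14) | – |
| formula-team-tw | FPT (11) | FPT (14) | – |
| team-size | FPT (11) | paraNP (13) | paraNP (17) |
| formula-size | FPT (11) | FPT (16) | FPT (16) |
| formula-depth | FPT (11) | FPT (16) | FPT (16) |
| #variables | FPT (11) | FPT (16) | FPT (16) |
| #splits | paraNP (10) | FPT (15) | – |
| dep-arity | paraNP (10) | paraNP (13) | paraNP (17) |

*Table 1. Here "paraNP" means paraNP-complete, and the numbers point to the proofs. A dash marks a case left open in [10].*

The proof differs from the original in four places.

1. The lower bounds for MC took two reductions [10, Thms. 14 and 17]. The first leaves the number of splits unbounded and takes its correctness proof from [3]. The second leaves the arity unbounded. Example 1 replaces both.
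2. The case analysis of tree decompositions in [10, Lemma 11] is replaced by the existence of one vertex of small degree.
3. The algorithm on partial assignments with conflict values, and its correctness proof [10, Thm. 23], are replaced by the distributive law.
4. SAT under treewidth was derived from work on temporal logics [9]. Here it has a direct proof.

We use only three outside results: the NP-completeness of 3SAT and 3-colouring [5], the slice criterion for paraNP-completeness, and Bodlaender's algorithm.

Two side results are not needed for Theorem 2. Proposition 12 shows why the convention on depth matters. Theorem 18 settles the case of m-SAT under #splits.

**Related work.** Using three disjuncts as three colours is the idea of [10, Thm. 17]. Our change is the encoding of the edges. For inclusion logic under strict semantics, Mahmood and Virtema [12] bound splits, arity and treewidth in one reduction from set splitting. The subteam algorithm of Theorem 11 and the exhaustive search of Theorem 16 are those of [10]. Items 2–4 apply standard tools. In particular, Theorem 14 combines Tseitin's gate variables [13] with constraint propagation on a tree [2]. Proposition 12 is Jarmo Kontinen's reduction [6], as presented in [7], written in binary.

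All comparisons and statement numbers refer to the arXiv text of [10]. To our recollection, the journal version [11] also proves hardness of MC for #splits and dep-arity combined. We have not checked its proofs and claim no priority for that combination.

**Organisation of the article.** Section 2 fixes the definitions and compares the parameters. Section 3 treats model checking, and Section 4 treats satisfiability and its variant. The two side results are marked (⋆) and proved in the appendix.

## 2 Preliminaries

### 2.1 Parameterised Complexity

A problem with input $x$ and parameter $k$ is in FPT if it can be decided in time $f(k)\cdot|x|^{O(1)}$ for a computable $f$. We write this bound as $O^\star(f(k))$. The class paraNP is defined in the same way with nondeterministic algorithms.

**Proposition 3 ([4, Thm. 2.14]).** *A problem in paraNP that is NP-hard for some fixed value of the parameter is paraNP-complete.*

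### 2.2 Propositional Dependence Logic

Formulas are built with binary $\land$ and $\lor$ from the *basic formulas* $\top$, $\bot$, $x$, $\neg x$, $\mathsf{dep}(P;Q)$ and $\neg\mathsf{dep}(P;Q)$. Here $x$ is a variable and $P,Q$ are finite sets of variables. An occurrence of $\lor$ is a *split*. A *team* for $\Phi$ is a set of assignments $\mathrm{Var}(\Phi)\to\{0,1\}$, given as a table.

**Definition 4 (Team semantics).** Let $T$ be a team.

- $T\models\top$ always. Each of $T\models\bot$ and $T\models\neg\mathsf{dep}(P;Q)$ holds iff $T=\emptyset$.
- $T$ satisfies a literal iff all its members do.
- $T\models\mathsf{dep}(P;Q)$ iff any two members of $T$ that agree on $P$ also agree on $Q$.
- $T\models\alpha\land\beta$ iff $T\models\alpha$ and $T\models\beta$.
- $T\models\alpha\lor\beta$ iff $T=T_1\cup T_2$ for some $T_1\models\alpha$ and $T_2\models\beta$.

In [10], not even the empty team satisfies $\bot$. Under that convention no team satisfies a formula containing $\bot$, so such inputs can be rejected at once. All other formulas are unaffected.

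MC asks whether $T\models\Phi$. SAT asks whether some non-empty team satisfies $\Phi$. Given also $m\ge2$ in unary, m-SAT asks whether some team of exactly $m$ assignments does.

**Lemma 5 (Folklore).** *Every formula holds in the empty team, and satisfaction passes to subteams. Moreover, $\{s\}\models\Phi$ iff $s$ satisfies $\Phi$ classically, with dependence atoms read as $\top$ and their negations as $\bot$.*

*Proof.* Use induction on $\Phi$. Only splits need comment. The empty team splits into two empty teams. A split $T_1\cup T_2$ of $T$ induces the split $(S\cap T_1)\cup(S\cap T_2)$ of any $S\subseteq T$. In a split of $\{s\}$, one part equals $\{s\}$ and the other may be taken empty. ∎

Thus SAT is classical satisfiability under this reading of the atoms. Also, requiring the two parts of a split to be disjoint (strict semantics) changes nothing.

### 2.3 Representation of Inputs as Graphs

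The graph $G_\Phi$ is the syntax tree of $\Phi$ with all occurrences of each variable merged into one vertex. In it, $\neg x$ is adjacent to $x$, and each dependence atom is adjacent to its variables, as in [10, Fig. 1]. The graph $G_{T,\Phi}$ has a further vertex for each $s\in T$, adjacent to every variable.

One may also merge equal subformulas, join the two arguments of each connective, or join the variables within each atom (cf. [10, 12]). The proofs below cover these variants, except that treewidth 1 may become 2 in Theorem 10.

**Definition 6 (Treewidth).** A *tree decomposition* of a graph is a tree of vertex sets, called *bags*, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its *width* is the largest bag size minus one. The *treewidth* of the graph is the least possible width.

**Proposition 7 (Bodlaender [1]).** *For a graph $G$ of treewidth $w$, a tree decomposition of width $w$ can be found in time $f(w)\cdot|G|$, with $f$ computable.*

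### 2.4 Considered Parameterisations

- *formula-tw* and *formula-team-tw* are the treewidths of $G_\Phi$ and $G_{T,\Phi}$. They coincide when the input has no team.
- *team-size* is $|T|$. For the satisfiability problems it is the prescribed size of the team sought.
- *formula-size* is the length of $\Phi$. Its numbers of variables and splits are *#variables* and *#splits*.
- *dep-arity* is the largest $|P|$ over all atoms $\mathsf{dep}(P;Q)$ in $\Phi$, or 0 if there are none.
- *formula-depth* is the height of the syntax tree, where each dependence atom is expanded into a binary tree with its variables at the leaves.

The last convention needs a comment. The syntax trees in [10] have atoms as leaves, but the proofs there use that depth bounds size [10, Lemma 10]. That bound fails if arbitrarily long atoms add nothing to the depth. Our proofs work for any notion of depth that computably bounds #variables.

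**Lemma 8.** *Let $T$ be a team for $\Phi$, let $n=\#\text{variables}$, and let $w=\text{formula-team-tw}$. Then*
$$n\le\text{formula-size},\qquad n\le2^{\text{formula-depth}},\qquad |T|\le2^n,\qquad |T|\le2^w.$$

*Proof.* The first three bounds are immediate. For the last, note that every non-empty graph of treewidth at most $w$ has a vertex of degree at most $w$. Indeed, repeatedly discard leaf bags that are contained in their neighbour. Then a leaf bag, or the only bag, has a vertex lying in no other bag, and so it contains all neighbours of that vertex.

Assume $T\neq\emptyset$, and apply this to the complete bipartite subgraph of $G_{T,\Phi}$ between $T$ and the variables. If the vertex is a variable, then $|T|\le w$. If it is an assignment, then $n\le w$, whence $|T|\le 2^w$. ∎

## 3 Parameterised Complexity of Model Checking in PDL

We begin with membership, for all three problems at once.

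**Lemma 9.** *MC, SAT and m-SAT are in paraNP under each of the parameterisations.*

*Proof.* For MC, guess a subteam for every node of the syntax tree, with $T$ at the root, and check Definition 4 at every node. For the other problems, first guess a team of the prescribed size. If no size is prescribed, a singleton suffices by Lemma 5. ∎

**Theorem 10.** *MC is NP-hard for formulas that have two splits, have dep-arity 1, and contain each variable only once, so that formula-tw is 1. Hence MC is paraNP-complete under formula-tw, #splits and dep-arity, and even under their sum.*

*Proof.* We reduce from 3-colouring. Let $(V,E)$ be a non-empty graph without isolated vertices, and order the two endpoints of each edge arbitrarily. Put
$$\Phi=\theta_1\lor\theta_2\lor\theta_3,\qquad\text{where}\quad\theta_c=\bigwedge_{e\in E}\mathsf{dep}(p_e^c;q_e^c).$$
The team is $T=\{s_v\mid v\in V\}$, where
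$$\bigl(s_v(p_e^c),\,s_v(q_e^c)\bigr)=\begin{cases}(1,1)&\text{if $v$ is the first endpoint of $e$,}\\(1,0)&\text{if $v$ is the second endpoint of $e$,}\\(0,0)&\text{otherwise.}\end{cases}$$
The $s_v$ are distinct because no vertex is isolated. Two of them violate $\mathsf{dep}(p_e^c;q_e^c)$ exactly when they belong to the two endpoints of $e$. So $\{s_v\mid v\in U\}\models\theta_c$ iff $U$ is independent. Therefore $T\models\Phi$ iff $V$ is a union of three independent sets.

No variable is repeated, so $G_\Phi$ is a tree. Lemma 9 and Proposition 3 give completeness. ∎

The same team also gives hardness at dep-arity 0, as in [10], if more splits are allowed. Replace each $\mathsf{dep}(p;q)$ by $\neg p\lor\mathsf{dep}(\emptyset;q)$, which excludes the same pair.

**Theorem 11.** *MC is in FPT under team-size, #variables, formula-size, formula-depth and formula-team-tw.*

*Proof.* By Lemma 8, each of these parameters bounds $|T|$. For every subformula $\alpha$, compute $L_\alpha=\{S\subseteq T\mid S\models\alpha\}$. For a basic formula, test every subteam. Then use
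$$L_{\alpha\land\beta}=L_\alpha\cap L_\beta,\qquad L_{\alpha\lor\beta}=\{S\cup S'\mid S\in L_\alpha,\ S'\in L_\beta\}.$$
Accept iff $T\in L_\Phi$. The running time is $O^\star(4^{|T|})$. ∎

Unless P = NP, the entry for formula-depth fails if the length of atoms is ignored.

**Proposition 12 (⋆).** *If dependence atoms of any length count as leaves, then MC is NP-hard for formulas of depth 2.*

## 4 Satisfiability

By Lemma 5, we may read formulas classically when deciding SAT.

**Corollary 13.** *SAT is paraNP-complete under team-size and under dep-arity.*

*Proof.* A 3CNF has dep-arity 0, and it is classically satisfiable iff a team of size 1 satisfies it. Apply Lemma 9 and Proposition 3. ∎

**Theorem 14.** *SAT is in FPT under formula-tw.*

*Proof.* View $G_\Phi$ as a Boolean circuit in which dependence atoms and their negations are constants. Then $\Phi$ is satisfiable iff the vertices can be labelled with truth values so that the root gets 1 and every non-variable vertex gets the value computed from its inputs. Each of these conditions concerns one vertex and its at most two inputs.

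Compute a tree decomposition of width $w=\text{formula-tw}$ by Proposition 7. Add to every bag the inputs of its original members. Bags now have size at most $3(w+1)$, and every condition lies within a bag. The bags containing a vertex $v$ still form a subtree: we have added to the subtree of $v$ the subtrees of some neighbours of $v$, and each of those meets it.

For each bag, list its labellings that obey the conditions lying within it. While at least two bags remain, take a leaf bag $B$ with neighbour $B'$. Delete from the list of $B'$ every labelling that agrees on $B\cap B'$ with no labelling listed for $B$, and then discard $B$.

The vertices of $B\setminus B'$ occur in no other remaining bag. So this step does not affect whether some labelling is consistent with all remaining lists. Accept iff the last list is non-empty. Each list has at most $2^{3(w+1)}$ entries, which gives the time bound. ∎

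**Theorem 15.** *SAT can be decided in time $O^\star(2^{\#\mathrm{splits}})$.*

*Proof.* Multiply $\Phi$ out into disjunctive normal form. A formula with $k$ splits yields at most $2^k$ terms, by induction: if $\alpha$ and $\beta$ have $a$ and $b$ splits, then $\alpha\land\beta$ yields at most $2^a2^b$ terms, and $\alpha\lor\beta$ at most $2^a+2^b\le2^{a+b+1}$. Each term is a conjunction of at most $|\Phi|$ literals and constants. It is satisfiable iff it contains neither $\bot$ nor a complementary pair of literals. ∎

**Theorem 16.** *SAT and m-SAT are in FPT under #variables, formula-size and formula-depth.*

*Proof.* By Lemma 8, each of these parameters bounds the number $n$ of variables. There are $2^{2^n}$ teams. Test those of admissible size using Theorem 11. ∎

### A satisfiability variant

Only the lower bounds for m-SAT remain.

**Corollary 17.** *m-SAT is paraNP-complete under team-size and under dep-arity.*

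*Proof.* Map a 3CNF $\psi$ to $\Phi=\psi\land(z\lor\neg z)$ with $m=2$, where $z$ is a new variable. If $s$ satisfies $\psi$, then its two extensions to $z$ form a team satisfying $\Phi$: in each clause of $\psi$, send both to a literal that $s$ makes true. Conversely, by Lemma 5, every member of a team satisfying $\Phi$ satisfies $\psi$. Apply Lemma 9 and Proposition 3. ∎

This completes the proof of Theorem 2. A second reduction from colouring fills one of the open cases.

**Theorem 18 (⋆).** *m-SAT is NP-hard for $m=3$ and formulas of dep-arity 2 without splits. Hence it is paraNP-complete under #splits.*

## 5 Conclusion

The dichotomy for MC rests on two observations. Each of the five tractable parameters bounds the size of the team. The other three can be held constant together while the formula expresses 3-colourability. The dichotomy for SAT reduces to facts about classical formulas, because singleton teams suffice.

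We do not classify m-SAT under formula-tw, nor under the notion of depth that treats atoms of any length as leaves.

## A Appendix

*Proof of Proposition 12 (after Kontinen [6]).* Take a CNF with exactly three literals per clause. The team $T$ has one assignment for each occurrence of a literal. On four disjoint blocks of variables $C,I,X,S$, this assignment holds binary codes of the clause, the position within the clause, the variable and the sign. Let
$$\Phi=\mathsf{dep}(X;S)\lor\bigl(\mathsf{dep}(C;I)\lor\mathsf{dep}(C;I)\bigr).$$
A subteam satisfies $\mathsf{dep}(C;I)$ iff it contains at most one occurrence from each clause. It satisfies $\mathsf{dep}(X;S)$ iff its literals are consistent. So $T\models\Phi$ iff some consistent set of occurrences meets every clause, that is, iff the CNF is satisfiable. ∎

*Proof of Theorem 18.* Let $(V,E)$ be a non-empty graph without isolated vertices. Put $X=\{x_v\mid v\in V\}$ and
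$$\Phi=\bigwedge_{uv\in E}\mathsf{dep}(\{x_u,x_v\};X).$$
A team satisfies $\Phi$ iff, for every edge $uv$, no two distinct members agree on both $x_u$ and $x_v$.

Given a proper colouring $c\colon V\to\{1,2,3\}$, let $t_i(x_v)=1$ iff $c(v)=i$. On every edge, $t_1,t_2,t_3$ read $10$, $01$ and $00$ in some order. So they form a satisfying team of size 3.

Conversely, take a satisfying team of size 3. For each vertex $v$, some pair of its members agrees on $x_v$. Colour $v$ with such a pair. There are three pairs, and adjacent vertices cannot receive the same one, so the graph is 3-colourable. Lemma 9 and Proposition 3 give completeness. ∎
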